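# Minimax variance estimation with rounded repeated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference-based variance estimators for repeated measurements rely on the ties being exact. We determine what any estimator can achieve when the ties come from rounding the covariate to $n$ cells of equal width. Each cell holds $s\ge2$ observations, the unobserved covariates are uniform in their cells, and the regression function has $r+1$ bounded derivatives. If the noise law is unknown, with bounded fourth moment, and $r\ge1$, the smallest worst-case bias is asymptotic to an explicit multiple of $n^{-r-2}$. A corrected difference-based estimator attains it. For normal noise of bounded variance, we find the minimax rate for all $n$ and $s$. When $n$ is fixed and $N=ns$ grows, the minimax root mean squared error is of order $(\log\log N)^7/(\log N)^4$ for every $r\ge0$.

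## 1. Introduction

Two responses at the same design point differ only through their noises. Lee and Chan (2026) exploit this by combining differences within and between groups. With $n$ repeated design points and a regression function having $r+1$ continuous derivatives, their estimators have bias at most of order $n^{-2r-2}$, and the bias can vanish as replicates are added even if $n$ is fixed. In many data sets, however, records share a covariate value only because it was rounded, as with age in years. We show how far such guarantees can be carried in that case.

The model is
$$
Y_{h,i}=g(X_{h,i})+\epsilon_{h,i},\qquad X_{h,i}=\frac{i-1+U_{h,i}}{n}\qquad(h=1,\dots,s;\ i=1,\dots,n), \tag{1}
$$
where $s\ge2$ and $N=ns$. The $U_{h,i}$ are uniform on $[0,1]$, the $\epsilon_{h,i}$ have a common law with mean zero and variance $\sigma^2$, and all these variables are independent. Only the responses and their cell labels $i$ are recorded.

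Fix an integer $r\ge0$ and $L>0$. Let $\mathcal G$ consist of the functions on $[0,1]$ with $g^{(r)}$ Lipschitz and $\|g^{(k)}\|_\infty\le L$ for $0\le k\le r+1$. We study two classes of noise laws,
$$
\mathcal N=\{N(0,\sigma^2):\sigma^2\le2\}\ \subset\ \mathcal F=\{\text{laws with }E\epsilon=0,\ E\epsilon^4\le12\}.
$$
For either class $\mathcal C$, the minimax risk is
$$
R(\mathcal C)=\inf_{\hat\sigma^2}\ \sup_{\mathcal G\times\mathcal C}\ \{E(\hat\sigma^2-\sigma^2)^2\}^{1/2}.
$$
The constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $r$ and $L$.

The estimators of Rice (1984), Gasser, Sroka and Jennen-Steinmetz (1986), Hall, Kay and Titterington (1990), and Lee and Chan (2026) have the form $Y^{\mathsf T}AY/\operatorname{tr}(A)$, where $Y$ stacks the responses and $A$ is positive semidefinite. Rounding removes their high-order accuracy.

**Example 1.** Let $g(x)=Lx$. The responses are independent with variance $\sigma^2+L^2/(12n^2)$. So every nonrandom positive semidefinite $A\ne0$ gives a bias of at least $L^2/(12n^2)$, whatever the order of differencing.

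This transmitted variance is classical (Sheppard, 1898; Box, 1963; Dempster and Rubin, 1983). The question is how accurately it can be removed when $g$ is unknown. Existing minimax theory for $\sigma^2$ in nonparametric regression treats exactly observed covariates (Wang et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026; Dobriban et al., 2026). Delaigle, Hall and Qiu (2006) allow Berkson errors in the covariate, but their target is $g$.

For fixed $n$, model (1) is a deconvolution problem with unknown noise level, as in Matias (2002) and Butucea and Matias (2005). The closest result is due to Kotekal and Gao (2024). For $N$ normal observations whose means are only known to be bounded, they show that the minimax root mean squared error is of order $\log\log N/\log N$.

This article has three contributions. First, we find the smallest attainable bias over $\mathcal F$, including its constant when $r\ge1$. Second, we give a difference-based estimator that attains it. Third, and mainly, we determine the order of $R(\mathcal N)$ for all $n$ and $s$. For fixed $n$, a Lipschitz condition on $g$ raises the power of $\log N$ in the rate of Kotekal and Gao from one to four, and no fixed number of further derivatives changes the rate again. Table 1 lists the main regimes.

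**Table 1.** Orders of the minimax risk in model (1). The exponent $a$ is fixed.

| Regime | Unknown noise law | Normal noise |
|---|---|---|
| $s\le n^{2r+3}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $n^{2r+3}\le s\le n^a$ | $n^{-r-2}$ | $n^{-r-2}$ |
| $n$ fixed, $s\to\infty$ | $1$ | $(\log\log N)^7/(\log N)^4$ |

In § 2 and § 3 we define the two estimators. The main results are in § 4, and § 5 treats nearly exact ties. All proofs are in the Appendix.

## 2. Differencing for rounded data

Let $\mu_i$ and $v_i$ be the mean and variance of $g(X_{1,i})$. Let $\bar Y_i$ and $S_i^2$ be the sample mean and sample variance in cell $i$. Intra-group differencing gives $ES_i^2=\sigma^2+v_i$. We use inter-group differences to estimate $\bar v=n^{-1}\sum_iv_i$, and then subtract it.

Suppose $r\ge1$ and $n\ge r+2$. Let $\Pi_i$ be the polynomial of degree at most $r$ whose means over cells $i,\dots,i+r$ are $\mu_i,\dots,\mu_{i+r}$. For $i>n-r$, use the last $r+1$ cells. This is well defined because a polynomial with $r+1$ vanishing cell means has $r+1$ zeros.

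Write $\Pi G$ for the same fit to a function $G$ on the unit cells of $[0,r+1]$. The functional
$$
G\mapsto\int_0^1(x-\tfrac12)(G-\Pi G)(x)\,dx
$$
annihilates polynomials of degree $r$. By Taylor's formula, it equals $\int\mathcal K\,G^{(r+1)}$ for a bounded Peano kernel $\mathcal K$ supported on $[0,r+1]$. Put $\mathcal K^*(t)=\sum_{j\in\mathbb Z}\mathcal K(t+j)$, and let $c_r$ be the median of $\mathcal K^*$ on $[0,1]$.

With $\Delta\mu_i=\mu_{i+1}-\mu_i$, define the symmetric matrix $Q$ by
$$
\mu^{\mathsf T}Q\mu=\frac1n\sum_{i=1}^n\operatorname{Var}\{\Pi_i(X_{1,i})\}+\frac{2c_r}{n}\sum_{i=1}^{n-r-1}\Delta\mu_i\,\Delta^{r+1}\mu_i .
$$
It has bounded bandwidth and entries of order $1/n$. The second sum is needed only for the sharp constant. The corrected estimator is
$$
\hat\sigma^2_{\rm D}=\sum_{i=1}^n\Big(\frac1n+\frac{Q_{ii}}s\Big)S_i^2-\bar Y^{\mathsf T}Q\bar Y. \tag{2}
$$
It does not depend on $L$. If $r=0$ or $n<r+2$, set $Q=0$.

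## 3. Moment fitting for normal noise

Under normality, the higher moments within a cell also carry information on $\sigma^2$. The number of usable moments is of the order of
$$
q=\min\{k\in\mathbb N:\ k\ge2,\ (nk)^k\ge N\}. \tag{3}
$$
For large $q$, let $J=\lfloor(q-1)/(32r+48)\rfloor$. Write $m_{ij}(g,\sigma^2)=EY_{1,i}^j$ under normal noise, and put
$$
\Xi(g,\sigma^2)=\max_{i\le n,\ j\le J}\Big|\frac1s\sum_{h=1}^sY_{h,i}^j-m_{ij}(g,\sigma^2)\Big|.
$$
From a fixed countable dense subset of $\mathcal G\times[0,2]$, take the first pair $(\hat g,\hat\sigma^2_{\rm M})$ at which $\Xi$ is within $N^{-1/8}$ of its infimum. This follows the denoised method of moments of Wu and Yang (2020), with the fitted laws restricted to those generated by $\mathcal G$. We use it to establish the rate and make no claim about its computational cost.

## 4. Theory

Let $B_k$ be the $k$th Bernoulli polynomial, and put
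$$
\kappa_r=\frac1{(r+2)!}\min_{c\in\mathbb R}\int_0^1|B_{r+2}(x)-c|\,dx .
$$
These are rescaled Favard constants (DeVore and Lorentz, 1993). For example, $\kappa_1=1/192$ and $\kappa_2=5/6144$.

**Theorem 4.1.** *Assume model (1).*

*(i) For all $r\ge0$, $n\ge1$ and $s\ge2$, we have $R(\mathcal F)\asymp N^{-1/2}+n^{-r-2}$, and $\hat\sigma^2_{\rm D}$ attains this order.*

*(ii) Let $r\ge1$ and $n\ge\max(r+2,L)$. Every estimator with a finite mean satisfies*
$$
\sup_{\mathcal G\times\mathcal F}|\operatorname{Bias}(\hat\sigma^2)|\ge2\kappa_rL^2n^{-r-2}(1-n^{-r}).
$$
*Uniformly over $\mathcal G\times\mathcal F$,*
$$
|\operatorname{Bias}(\hat\sigma^2_{\rm D})|\le2\kappa_rL^2n^{-r-2}+Cn^{-r-3},\qquad\operatorname{Var}(\hat\sigma^2_{\rm D})\le C/N .
$$

Thus, for $r\ge1$, the bias in Example 1 can be reduced from order $n^{-2}$ to order $n^{-r-2}$, but the order $n^{-2r-2}$ is out of reach. If also $n\to\infty$ and $s/n^{2r+3}\to\infty$, then $R(\mathcal F)\sim2\kappa_rL^2n^{-r-2}$.

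The lower bound in Theorem 4.1 comes from a failure of identification. With normal noise, $\sigma^2$ is identified, and the answer is more delicate.

**Theorem 4.2.** *Assume model (1), and define $q$ by (3). For all $r\ge0$, $n\ge1$ and $s\ge2$,*
$$
R(\mathcal N)\asymp\frac1{\sqrt N}+\frac1{n^{r+2}q^{2r+4}}+\frac{(\log q)^3}{n^{2r+2}q^4}. \tag{4}
$$
*There is a constant $q_0$ such that this order is attained by $\hat\sigma^2_{\rm D}$ for $q<q_0$ and by $\hat\sigma^2_{\rm M}$ for $q\ge q_0$.*

**Corollary 1.** *In model (1), the following hold.*

*(i) For either noise class, the minimax risk is $O(N^{-1/2})$ if and only if $s/n^{2r+3}$ stays bounded.*

*(ii) If $s\le n^a$ for a fixed $a$, then $R(\mathcal N)$ and $R(\mathcal F)$ have the same order.*

*(iii) If $n$ is fixed and $s\to\infty$, then $R(\mathcal N)$ is of exact order $(\log\log N)^7/(\log N)^4$.*

The second term of (4) comes from functions that are nearly linear in each cell. The third comes from functions that flatten at the cell boundaries. For $r\ge1$, these two terms balance when $n\asymp q^2(\log q)^{3/r}$.

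Theorem 4.2 rests on the next two propositions. Let $U$ be uniform on $[0,1]$ and let $Z$ be an independent standard normal variable. Call a triple $(G_0,G_1,\tau)$, with $\tau\ge0$, *$(J,\delta)$-matched* if
$$
\big|EG_1(U)^j-E\{G_0(U)+\tau Z\}^j\big|\le\delta\qquad(j=1,\dots,J).
$$
The first proposition limits the normal variance that a smooth function can imitate.

**Proposition 1.** *There are constants $J_0$ and $\varepsilon>0$ such that the following hold for $J\ge J_0$.*

*(a) Let $G_0,G_1:[0,1]\to[-2,2]$ be 1-Lipschitz. If $(G_0,G_1,\tau)$ is $(J,J^{-J})$-matched, then $\tau^2\le CJ^{-4}(\log J)^3$.*

*(b) Let $r\ge1$, and let $G_0,G_1$ have Lipschitz $r$th derivatives on $[0,1]$. Suppose that $G_0(0)=0$, that $\|G_j'-\frac12\|_\infty\le\varepsilon$ for $j=0,1$, and that $\|(G_1-G_0)^{(r+1)}\|_\infty\le\eta\le\varepsilon$. If $(G_0,G_1,\tau)$ is $(J,\eta J^{-J})$-matched, then $\tau^2\le C\eta J^{-2r-4}$.*

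The second proposition supplies the corresponding examples.

**Proposition 2.** *There are constants $J_0$ and $c>0$ with the following property. Let $J\ge J_0$ and $n\ge1$. For each of the requirements*
$$
\text{(a)}\ \ \tau^2\ge cn^{-r-2}J^{-2r-4},\qquad\text{(b)}\ \ \tau^2\ge cn^{-2r-2}J^{-4}(\log J)^3,
$$
*there are $g_0,g_1\in\mathcal G$ and $\tau\le1/(n\sqrt J)$ meeting it such that, in every cell $i$:*

- *$g_1(X_{1,i})$ and $g_0(X_{1,i})+\tau Z$ have the same first $J$ moments;*
- *$g_0$ and $g_1$ stay within $1/n$ of a common constant $a_i$.*

The factor $J^{-4}(\log J)^3$ can be understood as follows. A Lipschitz function puts at least polynomially small mass near its maximum. A normal tail falls to that level at distance about $\tau\sqrt{\log J}$. A Chebyshev polynomial of degree $J$ magnifies such mass enough to detect it at distance about $J^{-2}(\log J)^2$. Equating the two distances gives the rate.

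A mass condition near an endpoint is also used by Goldenshluger and Tsybakov (2004), for a known noise law. The same Chebyshev scale appears in the analysis of the Lanczos method (Kuczyński and Woźniakowski, 1992).

## 5. Extensions and discussion

First, the ties may be closer than rounding makes them. Let $X_{h,i}$ be uniform on a window of length $\omega\in[0,1/n]$ centred in cell $i$. Exact ties correspond to $\omega=0$, and model (1) to $\omega=1/n$.

**Proposition 3.** *In this model, the smallest worst-case absolute bias over $\mathcal G\times\mathcal F$ is of order $\omega^2n^{-r}$, and $R(\mathcal F)\asymp N^{-1/2}+\omega^2n^{-r}$.*

Hence a bias of order $n^{-2r-2}$ is attainable exactly when $\omega$ is at most of order $n^{-(r+2)/2}$. By the argument of Example 1, positive semidefinite quadratic estimators require $\omega$ to be at most of order $n^{-r-1}$.

Second, the lower bounds use only the total sample size $N$. They therefore hold for unbalanced designs, and for models in which the law within a cell is unknown but may be uniform. The upper bounds are proved only for balanced designs with a uniform law.

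## Appendix A: Proofs

Write $p=r+1$, and let $\|\cdot\|$ be the supremum norm on $[0,1]$. Derivatives of the highest order are understood almost everywhere.

We use three classical facts about a polynomial $P$ of degree at most $D$ (DeVore and Lorentz, 1993). Its absolute coefficients sum to at most $C^D\|P\|$. Moreover, the inequalities of Markov and Chebyshev give
$$
\|P'\|\le2D^2\|P\|,\qquad|P(y)|\le e^{2D\sqrt t}\|P\|\quad\text{for real $y$ at distance $t$ from }[0,1]. \tag{5}
$$

Let $T_k$ be the Chebyshev polynomial. The Fejér polynomial $F_k(y)=\{1-T_k(1-2y)\}/(2k^2y)$ has degree $k-1$. It satisfies $F_k(\sin^2t)=\sin^2(kt)/(k\sin t)^2$ and the hyperbolic analogue. Hence
$$
0\le F_k(y)\le\min\{1,(k^2y)^{-1}\}\ \text{ on }[0,1],\qquad F_k\ge1\ \text{ on }(-\infty,0]. \tag{6}
$$
As in Jackson's construction, we use powers of $F_k$ to localize.

Finally, let $G$ be the inverse of a primitive of a positive function $f$. By induction, $G^{(k)}$ is a fixed linear combination of terms
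$$
\big(f^{1-2k}f^{(j_1)}\cdots f^{(j_{k-1})}\big)\circ G,\qquad j_1+\dots+j_{k-1}=k-1,\quad j_l\ge0. \tag{7}
$$

### A.1. Proof of Theorem 4.1

(Lower bounds) For a 1-periodic function $u$ with Lipschitz $r$th derivative, integration by parts gives
$$
\int_0^1(x-\tfrac12)u(x)\,dx=\frac{(-1)^p}{(p+1)!}\int_0^1B_{p+1}u^{(p)}. \tag{8}
$$
Let $c_*$ be the median of $B_{p+1}$ on $[0,1]$. Choose $u$ of mean zero with $u^{(p)}=(-1)^p\operatorname{sign}(B_{p+1}-c_*)$. Then (8) equals $\kappa_r$, and $\|u^{(k)}\|\le1$ for $k\le p$.

The functions $g_\pm(x)=ax\pm bn^{-p}u(nx)$ belong to $\mathcal G$ if $a,b\ge0$, $a+bn^{-r}\le L$ and $b\le L$. In cell $i$, the variable $g_\pm(X_{1,i})$ is distributed as $a(i-\frac12)/n+W_\pm$, where
$$
W_\pm=a(U-\tfrac12)/n\pm bn^{-p}u(U).
$$
Pair $g_+$ with noise distributed as $Z+W_-$, and pair $g_-$ with noise distributed as $Z+W_+$. Convolution is commutative, so the data have the same law in both models. The noise variances differ by $4ab\kappa_rn^{-r-2}$. Thus every estimator has absolute bias at least $2ab\kappa_rn^{-r-2}$ in one of the models.

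For (i), take $a=b=\min(L,1)/2$. For (ii), take $b=L$ and $a=L(1-n^{-r})$. In both cases $|W_\pm|\le1$, so the noise laws lie in $\mathcal F$. The term $N^{-1/2}$ follows from Le Cam's two-point bound with $g=0$ and normal noises of variances $1$ and $1+cN^{-1/2}$.

(Upper bounds) From (2), $E\hat\sigma^2_{\rm D}=\sigma^2+\bar v-\mu^{\mathsf T}Q\mu$. The estimator is a sum of $O(n)$ terms. Each has variance $O(n^{-2}s^{-1})$ and is independent of all but $O(1)$ others. So the variance is $O(1/N)$. If $r=0$ or $n<r+2$, the bias is $\bar v\le L^2/(12n^2)\le Cn^{-r-2}$.

Otherwise, put $e_i=g-\Pi_i$ and $x_i=(i-1)/n$. The fit reproduces polynomials of degree $r$, so $e_i=O(n^{-p})$ on cell $i$. With moments taken over that cell,
$$
v_i-\operatorname{Var}\Pi_i=2\operatorname{Cov}(g,e_i)-\operatorname{Var}e_i=\frac{2g'(x_i)}n\int_0^1(x-\tfrac12)e_i(x_i+x/n)\,dx+O(n^{-p-2}).
$$
In particular, the last $p$ cells contribute $O(n^{-p-2})$ to the bias.

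For $i\le n-p$, the integral equals $n^{-p}\int\mathcal K(t)g^{(p)}(x_i+t/n)\,dt$. Also,
$$
\Delta\mu_i=g'(x_i)/n+O(n^{-2}),\qquad\Delta^p\mu_i=n^{-p}\int M(t)g^{(p)}(x_i+t/n)\,dt,
$$
where $M$ is the density of a sum of $p+1$ independent uniform variables. Note that $\sum_jM(t+j)=1$. Replace $g'(x_i)$ by $g'(x_i+t/n)$ inside these integrals and sum over $i$. This gives
$$
\bar v-\mu^{\mathsf T}Q\mu=2n^{-p-1}\int_0^1g'(x)g^{(p)}(x)\{\mathcal K^*(nx)-c_r\}\,dx+O(n^{-p-2}). \tag{9}
$$

For periodic $u$, the fit $\Pi u$ is constant, so the left side of (8) equals $\int_0^1\mathcal K^*u^{(p)}$. Here $u^{(p)}$ can be any bounded function of mean zero. Hence $\mathcal K^*$ differs from $(-1)^pB_{p+1}/(p+1)!$ by a constant, and $\int_0^1|\mathcal K^*-c_r|=\kappa_r$. The bias bound now follows from (9). ∎

### A.2. Proof of Theorem 4.2

(Lower bound) The term $N^{-1/2}$ was obtained in § A.1 with normal noise. For the other two terms we use moment matching, as in Wang et al. (2008).

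Take $J=Kq$ for a fixed integer $K\ge\max(11,J_0)$, and take either triple from Proposition 2. Compare $g_0$ with noise variance $1+\tau^2$ against $g_1$ with noise variance $1$. After subtracting $a_i$, an observation is a standard normal variable plus an independent shift $\Theta_0$ or $\Theta_1$. The two shifts have the same first $J$ moments, and $E|\Theta_j|^J\le(2/n)^J$.

The standard normal density $\varphi$ satisfies $\int|\varphi^{(J)}|\le\sqrt{J!}$. By Taylor's formula, the total variation distance for one observation is therefore at most
$$
\frac{(2/n)^J}{\sqrt{J!}}\le\Big(\frac{4e}{n^2J}\Big)^{J/2}\le(nq)^{-5q}\le N^{-5}.
$$
For the whole sample it is at most $1/2$. Le Cam's bound gives $R(\mathcal N)\ge\tau^2/4$, which yields both terms.

(Upper bound) If $q<q_0$, apply Theorem 4.1. Now let $q\ge q_0$, with $q_0$ large, and take $J$ from § 3. Since $\{n(q-1)\}^{q-1}<N$, for any fixed $C$ and large enough $q_0$ we have
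$$
(CJ^2n^{2p})^J\le\{n(q-1)\}^{(2p+1)J}\le N^{1/16}. \tag{10}
$$
At the true parameter, Markov's inequality with fourth moments gives
$$
\Pr(\Xi>N^{-1/8})\le N^{1/2}nJ(CJ)^{2J}s^{-2}\le1/N .
$$
This event contributes at most $4/N$ to the mean squared error.

Outside this event, the true and fitted moments differ by at most $3N^{-1/8}$. Label the two pairs $(g_0,\sigma_0^2)$ and $(g_1,\sigma_1^2)$ so that $\tau^2=\sigma_0^2-\sigma_1^2\ge0$. It remains to bound $\tau^2$.

The Hermite polynomial $H_j(y)=E(y+\sqrt{-1}\,\sigma_1Z)^j$ satisfies $EH_j(\theta+\sigma_1Z)=\theta^j$. For $j\le J$, its absolute coefficients sum to at most $(CJ)^{J/2}$. Choose any cell $i$, any centre $|a|\le L$ and any scale $b\ge n^{-p}$, and put
$$
G_j(x)=\{g_j(x_i+x/n)-a\}/b\qquad(j=0,1).
$$
Applying the Hermite polynomials and then (10), we find that $(G_0,G_1,\tau/b)$ is $(J,\delta)$-matched with
$$
\delta=3N^{-1/8}(CJ)^{J/2}\{(1+L)n^p\}^J\le n^{-r}J^{-J}. \tag{11}
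$$
Let $A=\max(\|g_0'\|,\|g_1'\|)$, and let $A_0>\max(1,L)$ be a large constant.

*Case 1: $A\le A_0n^{-r}$.* Use any cell, let $a$ be the mean of $g_0$ there, and take $b=A_0n^{-p}$. Proposition 1(a) gives $\tau^2\le Cn^{-2r-2}J^{-4}(\log J)^3$.

*Case 2: $A>A_0n^{-r}$.* Since $A\le L$, this forces $r\ge1$. Taylor's formula and Markov's inequality on intervals of length $t\le1$ give $\|g_j''\|\le C(A/t+Lt^{r-1})$. Take $t=(A/L)^{1/r}$. It follows that $g_j'$ varies by at most $CA(L/A_0)^{1/r}$ within a cell.

Use a cell in which $A$ is attained, and take $b=2A/n$. Then $|G_j'|\le1/2$, with equality somewhere for one $j$. The oscillation of each $G_j'$ is at most $\varepsilon/4$ if $A_0$ is large. Consequently, $\{12\operatorname{Var}G_j(U)\}^{1/2}$ is within $\varepsilon/4$ of $|G_j'(x)|$ for every $x$.

By Proposition 1(a), with the centre chosen as in Case 1, the two variances differ by $o(1)$ as $J\to\infty$. So both $|G_j'|$ are within $\varepsilon$ of $1/2$. Replacing $G_j(x)$ by $G_j(1-x)$ does not change its law, so we may take both functions increasing. Now choose $a$ so that $G_0(0)=0$.

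We have $\|(G_1-G_0)^{(p)}\|\le\eta$ with $\eta=Ln^{-r}/A$, and $n^{-r}\le\eta\le L/A_0\le\varepsilon$. By (11) and Proposition 1(b),
$$
\tau^2\le Cb^2\eta J^{-2r-4}\le Cn^{-r-2}J^{-2r-4}.
$$
Since $J\asymp q$, the two cases give the upper bound in (4). ∎

### A.3. Proof of Corollary 1

If $q$ is bounded, (4) has the order in Theorem 4.1(i). This is the case when $s\le n^a$. If $q\to\infty$, then $N>\{n(q-1)\}^{q-1}$ shows that $N^{-1/2}$ is negligible beside the second term of (4). These observations prove (i) and (ii). For fixed $n$, we have $q\sim\log N/\log\log N$, and the third term of (4) dominates. ∎

### A.4. Proof of Proposition 1

(a) Assume $\tau>0$. Comparing variances gives $\tau^2\le1/12+o(1)$, so $\tau\le1/3$. Put
$$
\ell=\log(1/\tau)\ge1,\qquad x=\tau\sqrt\ell\in[e^{-\ell},1],\qquad b_j=\max G_j .
$$
By the Lipschitz condition,
$$
\Pr\{G_j(U)\ge b_j-x\}\ge x\ge e^{-\ell}. \tag{12}
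$$

For even $k$, let $P_{b,k}(y)=T_k\{1+(y-b)/2\}$. This polynomial is at least $-1$ everywhere and increases on $[b,\infty)$. It is at most $e^{k\sqrt t}$ at distance $t$ from $[b-4,b]$, and
$$
P_{b,k}(b+t)\ge\tfrac12e^{k\sqrt t/2}\qquad(0\le t\le4).
$$
If $|b|\le2$ and $k\le J$, its expectations under the two matched laws differ by at most $(C/J)^J\le1$.

Let $k$ be the smallest even integer with $k\ge\ell/\sqrt x$. Then $k\sqrt\tau\le3\ell^{3/4}$. Suppose that $Kk\le J$, where $K$ is an integer constant chosen below. By Young's inequality,
$$
EP_{b_0,k}\{G_0(U)+\tau Z\}\le E\exp(3\ell^{3/4}|Z|^{1/2})\le e^{C\ell}.
$$
If $t=b_1-b_0-x\ge0$, then (12) gives $EP_{b_0,k}\{G_1(U)\}\ge\frac12e^{k\sqrt t/2-\ell}-1$. Thus $k\sqrt t\le C\ell$. In all cases,
$$
b_1\le b_0+C_1x
$$
for an absolute constant $C_1$.

The event $\{G_0(U)\ge b_0-x,\ Z\ge(C_1+2)\sqrt\ell\}$ has probability at least $e^{-C_2\ell}$. On it, $G_0(U)+\tau Z\ge b_1+x$. Therefore
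$$
EP_{b_1,Kk}\{G_0(U)+\tau Z\}\ge\tfrac12e^{(K/2-C_2)\ell}-1,\qquad EP_{b_1,Kk}\{G_1(U)\}\le1 .
$$
For $K\ge2C_2+6$, this contradicts the matching. Hence $J<Kk\le3K\ell^{3/4}\tau^{-1/2}$, that is, $\tau^2\le CJ^{-4}\ell^3$. Either $\tau\le J^{-2}$ or $\ell\le2\log J$, and (a) follows.

(b) We build test polynomials concentrated near the left endpoint. Let $m=2p+3$, $2\le k\le J/m$ and $\lambda=k^2$. For $0\le l\le p$, put
$$
\Psi_{k,l}(z)=z^lF_k(z/\lambda)^m,\qquad P_l(y)=\int_0^{\lambda y}\Psi_{k,l}(z)\,dz .
$$
As $k\to\infty$, $\Psi_{k,l}(z)\to z^l\Psi(z)$ locally uniformly in $\mathbb C$, where $\Psi(z)=(\sin\sqrt z/\sqrt z)^{2m}$. Together with (5) and (6), this gives
$$
|\Psi_{k,l}(z)|+|\Psi_{k,l}'(z)|\le C(2+z)^{-p-2}\qquad(-1\le z\le\lambda). \tag{13}
$$
For $0\le z\le3\lambda/4$, $0\le\theta\le1$ and real $w$, we also have
$$
|\Psi_{k,l}'(z+\theta w)|\le C(1+z)^{-2}(1+|w|)^2e^{C\sqrt{|w|}}. \tag{14}
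$$
To see this, use (13) if $|w|\le z/3$. Otherwise, apply the second bound in (5) to $y\mapsto\Psi_{k,l}'(\lambda y)$.

Each $P_l$ has degree at most $J$ and $\|P_l\|\le C$. So its expectations under the matched laws differ by at most $\eta(C/J)^J\le\eta\lambda^{-p}$.

Let $u=G_1-G_0$ and $G_t=G_0+tu$. Differentiating in $t$ gives the identities
$$
EP_l(G_1)-EP_l(G_0)=\int_0^1\!\!\int_0^\lambda u(z/\lambda)\,\Psi_{k,l}\{\lambda G_t(z/\lambda)\}\,dz\,dt,
$$
$$
EP_l(G_0+\tau Z)-EP_l(G_0)=\frac{\lambda\tau^2}2\int_0^1\!\!\int_0^\lambda E\Psi_{k,l}'\{\lambda G_0(z/\lambda)+\lambda\tau\sqrt tZ\}\,dz\,dt .
$$
Denote the second double integral by $M_l$. Denote the first by $M_{lj}$ when $u(z/\lambda)$ is replaced by $z^j$.

Put $e_k=\lambda|u(0)|+\lambda^2\tau^2$, and suppose for now that $e_k\le1$ and $\varepsilon\le1/4$. Then
$$
|\lambda G_t(z/\lambda)-z/2|\le\varepsilon z+e_k .
$$
Taylor's formula gives $u(z/\lambda)=\sum_{j=0}^ra_jz^j+O(\eta\lambda^{-p}z^p)$ with $a_0=u(0)$. Subtracting the two identities and using (13), we obtain
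$$
\sum_{j=0}^rM_{lj}a_j-\tfrac12M_l\,\lambda\tau^2=O(\eta\lambda^{-p})\qquad(l=0,\dots,p). \tag{15}
$$

This is a square linear system in $(a_0,\dots,a_r,\lambda\tau^2)$. Along any sequence with $k\to\infty$, $\varepsilon\to0$ and $e_k\to0$, dominated convergence using (13) and (14) gives
$$
M_{lj}\to2^{j+1}\int_0^\infty z^{j+l}\Psi(z)\,dz,\qquad M_l\to-2\cdot\mathbb 1(l=0).
$$
The limiting system is nonsingular. Indeed, its last column is nonzero only in row $l=0$. Up to column factors, the complementary minor is the Gram matrix of $1,z,\dots,z^r$ for the measure $z\Psi(z)\,dz$.

Hence there are constants $k_0$ and $\theta_0>0$ such that, for $k_0\le k\le J/m$ and $\varepsilon\le\theta_0$,
$$
e_k\le\theta_0\quad\Longrightarrow\quad e_k\le C\eta\lambda^{1-p}. \tag{16}
$$
It remains to verify the premise. Matching the means and using $\|u'\|\le2\varepsilon$ gives $\|u\|\le3\varepsilon$. Matching the second moments then gives $\tau^2\le C\varepsilon$. So $e_{k_0}\le\theta_0$ for small $\varepsilon$.

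If $e_k\le\theta_0$, then (16) gives $e_{k+1}\le16e_k\le16C\varepsilon\le\theta_0$, again for small $\varepsilon$. By induction, the conclusion of (16) holds at $k=\lfloor J/m\rfloor$. Thus $\tau^2\le C\eta\lambda^{-p-1}\le C\eta J^{-2r-4}$. ∎

### A.5. Proof of Proposition 2

Both constructions use the following lemma, proved in § A.7.

**Lemma A.1.** *Let $\Lambda$ be a linear functional on the polynomials of degree at most $D\ge1$, with $|\Lambda(P)|\le\mathcal M\|P\|$. There is a function $w$ on $\mathbb R$ that has $r$ bounded weak derivatives, vanishes outside $[0,1]$, and satisfies $\int Pw=\Lambda(P)$ for all these $P$. Moreover,*
$$
|w^{(k)}(y)|\le C\mathcal MD^{2r+2}y^{r-k}\qquad(0\le k\le r,\ 0<y<1).
$$

(a) Let $\tau_0^2=c_0n^{-r}J^{-2r-4}$ for a small constant $c_0$. On polynomials of degree at most $J$, define
$$
\Lambda(P)=EP(U+\tau_0Z)-EP(U)=\sum_{j\ge1}\frac{(\tau_0^2/2)^j}{j!}\{P^{(2j-1)}(1)-P^{(2j-1)}(0)\}.
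$$
By Markov's inequality, $|\Lambda(P)|\le J^{-2}(e^{2\tau_0^2J^4}-1)\|P\|\le C\tau_0^2J^2\|P\|$. Lemma A.1 gives $w$ with $\int w=0$ and $|w^{(k)}|\le n^{-r}/2$ for $k\le r$. So $f=1+w$ is a density on $[0,1]$ with the same first $J$ moments as $U+\tau_0Z$.

Extend $f$ periodically, and let $G$ be the inverse of $y\mapsto\int_0^yf$. Then $G(x+1)=G(x)+1$ and $|G'|\le2$. By (7), $|G^{(k)}|\le Cn^{-r}$ for $2\le k\le p$. For a small constant $a>0$, the choices
$$
g_0(x)=ax,\qquad g_1(x)=aG(nx)/n,\qquad\tau=a\tau_0/n
$$
have all the required properties.

(b) Put $\alpha=1/(4p)$ and $\gamma=\alpha/3$. Throughout, $J$ is large.

*Step 1: a criterion for smoothness.* Let $f$ be a density on an open subinterval of $[-1,2]$, and let $\rho(y)$ be the distance from $y$ to the nearer endpoint. Suppose that $f$ has $r$ weak derivatives there and
$$
f\ge c\rho^{2\alpha-1},\qquad|f^{(k)}|\le C\rho^{-1-k}\quad(0\le k\le r). \tag{17}
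$$
By (7), its quantile function satisfies $|G^{(k)}|\le C\rho(G)^{1-2\alpha(2k-1)}$ for $1\le k\le p$. These exponents are positive, so the derivatives tend to zero at $0$ and $1$. The even 2-periodic extension of $G$ therefore has $p$ derivatives bounded by a constant.

The $\mathrm{Beta}(\gamma,\gamma)$ density $f_0$ satisfies (17). Set
$$
d=\Big(\frac{\alpha\log J}{16pJ}\Big)^2,\qquad z_0=\{4(2p+1)\log J\}^{1/2},\qquad\tau_0=\frac d{2z_0}.
$$
Then $\tau_0^2\asymp J^{-4}(\log J)^3$. Let $\varphi_0$ be the $N(0,\tau_0^2)$ density. We construct a density $f_1$ on $(-d,1+d)$ that satisfies (17) uniformly in $J$ and has the same first $J$ moments as $f_0*\varphi_0$. From now on, $\rho(y)=\min(y+d,1+d-y)$.

*Step 2: truncating the normal density.* Let $\chi$ be a fixed smooth even function with $0\le\chi\le1$, equal to one on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. Put $\psi=\varphi_0\,\chi(\cdot/d)$ and $f_*=f_0*\psi$. The function $f_*$ is supported on $[-d,1+d]$ and is symmetric about $1/2$.

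For $y\le2d$, differentiating $\psi$ gives $|f_*^{(k)}(y)|\le Cd^\gamma\tau_0^{-1-k}$. For $2d\le y\le1/2$, differentiating $f_0$ gives $|f_*^{(k)}(y)|\le Cy^{\gamma-1-k}$. Since $d/\tau_0=O(\sqrt{\log J})$, it follows that
$$
|f_*^{(k)}|\le C\rho^{-1-k}\qquad(0\le k\le r). \tag{18}
$$
For $-\tau_0\le y\le1/2$, we also have
$$
f_*(y)\ge\int_{2\tau_0}^{3\tau_0}f_0(y+x)\varphi_0(x)\,dx\ge c\rho(y)^{\gamma-1}. \tag{19}
$$

*Step 3: restoring the moments of the discarded tail.* By (5), the functional $P\mapsto\int P\cdot\{f_0*(\varphi_0-\psi)\}$ on polynomials of degree at most $J$ has norm at most
$$
E\big\{e^{2J\sqrt{\tau_0|Z|}}\,\mathbb 1(|Z|\ge z_0)\big\}.
$$
For $z\ge z_0$, we have $2J\sqrt{\tau_0z}\le(z/z_0)^2\log J\le z^2/4$. So the norm is at most $Ce^{-z_0^2/4}=CJ^{-2p-1}$. Lemma A.1 represents the functional by a function $w_1$ on $[0,1]$ with $|w_1^{(k)}|\le C/J$ for $k\le r$.

*Step 4: adding mass at the ends.* Near $-d$, the function $f_*$ is too small for (17). Define
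$$
\zeta(y)=(y+d)^{\alpha-1}(-y/d)^p\,\mathbb 1(-d<y<0).
$$
It has $r$ continuous derivatives on $(-d,\infty)$, with $|\zeta^{(k)}|\le C\rho^{-1-k}$, and $\int\zeta\le d^\alpha/\alpha$. For $-d<y\le-\tau_0$,
$$
\zeta(y)\ge(2z_0)^{-p}\rho(y)^{\alpha-1}\ge\rho(y)^{2\alpha-1}. \tag{20}
$$

We cancel the moments of $\zeta$ by a function on $[0,1]$ that is concentrated near zero. Let $H=F_J^{3p}$, so that $H\ge1$ on the support of $\zeta$. On polynomials of degree at most $4pJ$, the functional $P\mapsto\int P\zeta/H$ has norm at most
$$
\alpha^{-1}d^\alpha e^{8pJ\sqrt d}=\alpha^{-1}d^\alpha J^{\alpha/2}\le J^{-\alpha}.
$$
Represent it by $\tilde w$ using Lemma A.1, and put $w_2=H\tilde w$. Applying the representation to $PH$ shows that
$$
\int Pw_2=\int P\zeta\qquad(\deg P\le J).
$$

For $k\le r$ and $y\in[0,1]$, the lemma together with (5) and (6) gives
$$
|\tilde w^{(k)}(y)|\le CJ^{2k+2-\alpha}(1+J^2y)^r,\qquad|H^{(k)}(y)|\le CJ^{2k}(1+J^2y)^{-2p}.
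$$
On this interval, $J^{-2}\le\rho(y)\le(\log J)^2(y+J^{-2})$. By Leibniz's rule,
$$
|w_2^{(k)}(y)|\le CJ^{-\alpha}(y+J^{-2})^{-1-k}\le CJ^{2\gamma-\alpha}(\log J)^{2p}\rho(y)^{\gamma-1-k}=o(1)\,\rho(y)^{\gamma-1-k}. \tag{21}
$$

*Step 5: assembling the functions.* Define
$$
f_1(y)=f_*(y)+w_1(y)+(\zeta-w_2)(y)+(\zeta-w_2)(1-y).
$$
Its moments of orders $0,\dots,J$ equal those of $f_0*\varphi_0$.

On $[0,1]$, Step 3 together with (19) and (21) gives $f_1\ge c\rho^{\gamma-1}$. On $(-d,0)$ we have $f_1=f_*+\zeta$, so (19) and (20) give $f_1\ge c\rho^{2\alpha-1}$. The interval $(1,1+d)$ is treated by symmetry. The derivative bounds follow from (18) and Steps 3 and 4. Thus $f_1$ is a density satisfying (17).

Let $G_0$ and $G_1$ be the even 2-periodic extensions of the quantile functions of $f_0$ and $f_1$. For a small constant $a>0$, put
$$
g_j(x)=an^{-p}G_j(nx),\qquad\tau=an^{-p}\tau_0 .
$$
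Then $g_j\in\mathcal G$, $|g_j|\le1/n$ and $\tau\le1/(n\sqrt J)$. In every cell, $g_j(X_{1,i})/(an^{-p})$ has density $f_j$. This proves (b). ∎

### A.6. Proof of Proposition 3

For the upper bound, suppose first that $n\ge r+1$. Use (2) with $c_r=0$, taking all means and variances over the windows. In unit-cell coordinates, the linear system defining $\Pi_i$ is nonsingular and continuous in $n\omega\in[0,1]$. Its inverse is therefore uniformly bounded, and $|e_i'|\le Cn^{-r}$ on cell $i$.

On a window, the standard deviations of $g$ and $e_i$ are $O(\omega)$ and $O(\omega n^{-r})$. Hence $|v_i-\operatorname{Var}\Pi_i|\le C\omega^2n^{-r}$. If $n\le r$, take $Q=0$, which gives bias at most $L^2\omega^2/12$. In both cases the variance is $O(1/N)$, as in § A.1.

For the lower bound, repeat the argument of § A.1 with $u(x)=(2\pi)^{-p}\sin\{2\pi(x-\frac12)\}$ and $a=b=\min(L,1)/2$. Now
$$
W_\pm=a\omega(U-\tfrac12)\pm b(2\pi n)^{-p}\sin\{2\pi n\omega(U-\tfrac12)\}.
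$$
The function $x\sin(2\pi x)$ is nonnegative for $|x|\le1/2$ and is at least $4x^2$ for $|x|\le1/4$. So the two noise variances differ by at least $c\omega^2n^{-r}$. ∎

### A.7. Proof of Lemma A.1

Let $\ell_j$ be the orthonormal Legendre polynomials on $[0,1]$, so that $\|\ell_j\|=\sqrt{2j+1}$. Put
$$
v=(-1)^r\sum_{j=0}^{D+r}\Lambda(\ell_j^{(r)})\,\ell_j\ \text{ on }[0,1],\qquad v=0\ \text{ elsewhere}.
$$
Markov's inequality gives $|v|\le C\mathcal MD^{2r+2}$. Every polynomial $P$ of degree at most $D+r$ satisfies $\int Pv=(-1)^r\Lambda(P^{(r)})$.

Let $w$ be the $r$-fold integral of $v$ from zero. Since $v$ is orthogonal to polynomials of degree below $r$, the function $w$ vanishes outside $[0,1]$. Integration by parts gives $\int P^{(r)}w=\Lambda(P^{(r)})$. The bounds on $w^{(k)}$ follow by integrating the bound on $v$. ∎
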